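# When Do Exposure Data Raise the Lower Bound on the Persuasion Rate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jun and Lee (2023) find that, with a binary instrument and no backlash, observing exposure to a message does not improve the sharp lower bound on the persuasion rate. This paper determines how far that finding extends. The outcome and the exposure are binary, backlash is allowed, and each person's exposure increases in an exogenous instrument with finitely many partially ordered values. Exposure data leave the lower bound unchanged in every population if and only if the order has least and greatest elements and a series-parallel diagram. For every other order they can at least double the bound. When least and greatest elements exist, we determine the largest possible gain within a factor of two. The gain is exactly $\lfloor (m_1+m_2-1)/2\rfloor$ for two fully crossed instruments with $m_1,m_2\ge2$ levels, and it is of order $2^k$ for $k$ fully crossed binary instruments.

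## 1. Introduction

Election returns record how a town voted, and sales records show what it bought. Neither says who saw the broadcast or the advertisement. A researcher who wants to know must commission a survey, and it is natural to ask beforehand what the survey could add.

Jun and Lee (2023, JL hereafter) answer this question for the persuasion rate, their causal version of the measure of DellaVigna and Kaplan (2007). They assume a binary instrument, no defiers, and no backlash: the message turns nobody away from the target action. The sharp lower bound is then the same whether exposure is linked to outcomes, measured in a separate sample, or not measured at all.

We ask how far this invariance can be taken. We keep one binary message and allow backlash. We also allow several instruments, or more generally a *design*: a finite set of arms with a partial order in which everyone's exposure increases. Let $\kappa$ be the largest factor by which exposure data can raise the sharp lower bound in a given design.

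There are three main findings. First, every design falls into one of three classes (Theorem 1). If it has least and greatest arms and a series-parallel diagram, then $\kappa=1$, so JL's invariance holds even with backlash. If it has such arms and any other diagram, then $2\le\kappa<\infty$. In all remaining designs, $\kappa=\infty$.

Second, in the first two classes, $\kappa$ lies between a combinatorial quantity and twice that quantity (Theorem 2). Any attainable gain can be produced entirely by unlinked exposure rates, or entirely by linking them to outcomes.

Third, we evaluate $\kappa$ for factorial designs (Theorem 3). It equals $1$ for a $2\times2$ design, $2$ for $3\times2$, and $3$ for $2\times2\times2$. With $k\ge3$ binary instruments it lies between $2^{k-4}$ and $2^{k-1}-1$.

Our selection model includes the vector monotonicity of Goff (2024); see also Mogstad, Torgovitsky, and Walters (2021). Bounds for a given data distribution can be computed by linear programming, as in Balke and Pearl (1997) and Tian and Pearl (2000). Kamat (2019) studies the joint distribution of potential outcomes with a binary monotone instrument. Bai, Shaikh, and Vytlacil (2026) are closest in aim: they compute, by linear programs, the largest tightening that an added assumption can produce in a given finite model. We consider added data and obtain results for all designs at once.

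The form of our answer has a precedent in network theory. Series-parallel networks are those in which the direction of a current does not depend on the resistances (Duffin, 1965), and those in which Braess's paradox cannot occur (Milchtaich, 2006). Our extremal examples are modeled on the zigzag networks of Roughgarden (2006). The exponential lower bound uses a construction of Felsner and Trotter (1995).

Section 2 recalls JL's result. Section 3 sets up the model and expresses the bounds as path lengths. Section 4 contains the main theorems. Section 5 discusses them, Section 6 gives examples, and Section 7 concludes. The proofs are in the appendix.

## 2. Background

Let $T_i\in\{0,1\}$ indicate exposure. Let $Y_i(t)\in\{0,1\}$ be the potential action under exposure $t$, so that $Y_i=Y_i(T_i)$. The persuasion rate is
$$\theta:=\mathbb P\{Y_i(1)=1\mid Y_i(0)=0\}.$$
The pair $(Y_i(0),Y_i(1))$ divides people into four groups:

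| Group | $(Y_i(0),Y_i(1))$ | Description |
|---|---|---|
| $\mathsf p$ | $(0,1)$ | persuadable |
| $\mathsf b$ | $(1,0)$ | backlash |
| $\mathsf a$ | $(1,1)$ | always acts |
| $\mathsf n$ | $(0,0)$ | never acts |

If $\pi_g$ is the share of group $g$, then $\theta=\pi_{\mathsf p}/(\pi_{\mathsf p}+\pi_{\mathsf n})$. For an instrument $Z_i$, write
$$y(z):=\mathbb P(Y_i=1\mid Z_i=z),\qquad e(z):=\mathbb P(T_i=1\mid Z_i=z),$$
$$q_{vt}(z):=\mathbb P(Y_i=v,\,T_i=t\mid Z_i=z).$$

Following JL, we consider three data scenarios. In scenario 1, $q$ is known. In scenario 2, only $y$ and $e$ are known. In scenario 3, only $y$ is known. For a binary instrument with no defiers and $\pi_{\mathsf b}=0$, JL show that the sharp lower bound in each scenario is
$$\theta_L:=\frac{y(1)-y(0)}{1-y(0)}.$$

## 3. Identification of the Persuasion Rate in a Design

### 3.1. The Key Assumptions

A *design* is a finite partially ordered set $(\mathcal Z,\preceq)$ with at least two elements, called arms. Let $T_i(z)$ be potential exposure in arm $z$, so that $T_i=T_i(Z_i)$. Throughout, "increasing" means weakly increasing.

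**Assumption A (Monotone Exposure).** If $z\preceq z'$, then $T_i(z)\le T_i(z')$ with probability one.

**Assumption B (Exogenous Assignment).** Every arm has positive probability, and $Z_i$ is independent of $(Y_i(t),T_i(\cdot))$ for $t=0,1$.

A *population* is a distribution that satisfies these assumptions and has $\mathbb P\{Y_i(0)=0\}>0$. Backlash is unrestricted. The leading example is a *factorial design*, in which all combinations of several ordered instruments occur and are compared coordinatewise. Assumption A then lets one person respond to a subsidy and another to a reminder.

Given a population, let $L_s$ be the infimum of $\theta$ over all populations that generate the same data in scenario $s$. Thus $L_1\ge L_2\ge L_3$. Our object of interest is
$$\kappa(\mathcal Z):=\inf\{C\ge1:\ L_1\le C L_3\text{ for every population}\},$$
with $\inf\emptyset=\infty$. JL's invariance holds in a design exactly when $\kappa(\mathcal Z)=1$.

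### 3.2. The Lower Bounds in the Three Scenarios

A design is *bounded* if it has a least arm $\underline z$ and a greatest arm $\bar z$. If $y(\underline z)=1$, then $\pi_{\mathsf n}=0$ and all three bounds equal one. We therefore take $y(\underline z)<1$ in bounded designs.

The *diagram* of a design has a directed edge $(x,w)$ whenever $x\prec w$ and no arm lies strictly between them. A *path* visits no arm twice and may traverse edges forward or backward. It is *directed* if it moves only forward. For a function $h$ on $\mathcal Z$, let $\Delta h:=h(w)-h(x)$ be its increment on the edge $(x,w)$. On each edge, define
$$\ell:=\max(\Delta y,0),\qquad u_1:=\min(\Delta q_{11},-\Delta q_{00}),\qquad u_2:=\frac{\Delta e+\Delta y}{2},\qquad u_3:=\infty.$$

The *length* of a path in scenario $s$ is the sum of $\ell$ over its forward edges minus the sum of $u_s$ over its backward edges. Let $\lambda_s$ be the greatest length of a path from $\underline z$ to $\bar z$. Only directed paths matter for $\lambda_3$.

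**Lemma 1.** *Suppose that Assumptions A and B hold, the design is bounded, and $y(\underline z)<1$. Then, for $s=1,2,3$,*
$$L_s=\frac{\lambda_s}{1-y(\underline z)},$$
*and the bound is attained.*

The mass of persuadable people who join the audience along an edge lies between $\ell$ and $u_s$. Outcome data give no upper limit for an individual edge, so the count can proceed only forward. Exposure data limit the loss from a backward step. The lemma applies the standard duality between difference constraints and longest paths, and we use it as a tool.

## 4. The Value of Exposure Data

### 4.1. The Designs in Which Invariance Holds

A directed graph with one source and one sink is *series-parallel* if it can be built from single edges by two operations. Series composition identifies the sink of one graph with the source of another. Parallel composition identifies the two sources and the two sinks.

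**Theorem 1.** *Suppose that Assumptions A and B hold.*

*(i) If the design is bounded and its diagram is series-parallel, then $L_1=L_2=L_3$ for every population.*

*(ii) If the design is bounded and its diagram is not series-parallel, then $2\le\kappa(\mathcal Z)<\infty$. Some population has $L_3=1/2$ and $L_1=L_2=1$.*

*(iii) If the design is not bounded, then $\kappa(\mathcal Z)=\infty$. Some population has $L_3=0$ and $L_2\ge1/3$.*

Part (i) covers a single ordered instrument with any finite number of levels, as well as the $2\times2$ design. No design has a value of $\kappa$ strictly between one and two.

### 4.2. The Size of the Gain

To measure how far a design is from being series-parallel, we use the following configuration.

**Definition.** A *staircase* of height $K\ge1$ consists of an increasing map $\varphi:\mathcal Z\to\{0,\dots,K\}$ and edges $(x_j,w_j)$, $j=1,\dots,K$, called *risers*. Each level set of $\varphi$ is connected in the undirected diagram, $\varphi(x_j)=j-1$, and $\varphi(w_j)=j$. In addition:

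(a) $w_i\not\preceq x_j$ for all $i$ and $j$;

(b) the risers can be listed in some order so that $x_j\not\preceq w_i$ whenever riser $i$ is listed before riser $j$.

Let $\sigma(\mathcal Z)$ be the greatest height of a staircase.

**Theorem 2.** *Suppose that Assumptions A and B hold and the design is bounded.*

*(i) We have $\sigma(\mathcal Z)\le\kappa(\mathcal Z)\le2\sigma(\mathcal Z)$.*

*(ii) If some population has $L_3>0$ and $L_1/L_3=r$, then there are populations with*
$$(L_1,L_2,L_3)=(1,\,1,\,1/r)\qquad\text{and}\qquad(L_1,L_2,L_3)=(1,\,1/r,\,1/r).$$

The intuition is as follows. Let a different set of persuadable people join the audience at each riser. Condition (b) allows backlash to conceal their effect on every other edge. By (a), outcome data cannot rule out that the same people account for all $K$ visible increases. Exposure data show that the people are different. The upper bound in (i) says that no other mechanism does more than twice as well.

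It follows from (ii) that $L_1-L_3$, $L_2-L_3$, and $L_1-L_2$ all have supremum $1-1/\kappa(\mathcal Z)$.

### 4.3. Factorial and Extremal Designs

**Theorem 3.** *Suppose that Assumptions A and B hold.*

*(i) For the factorial design with two instruments having $m_1,m_2\ge2$ levels,*
$$\kappa=\Bigl\lfloor\frac{m_1+m_2-1}{2}\Bigr\rfloor.$$

*(ii) For the factorial design with $k\ge2$ instruments having $2\le m_1\le\dots\le m_k$ levels,*
$$2^{1-k}\,m_2\cdots m_k\le\kappa\le k\,m_2\cdots m_k.$$

*(iii) For the factorial design with $k\ge3$ binary instruments,*
$$2^{k-4}\le\kappa\le2^{k-1}-1,$$
*and $\kappa=3$ when $k=3$.*

*(iv) The largest value of $\kappa$ among bounded designs with $M\ge4$ arms is $\lfloor M/2\rfloor-1$.*

By (i), crossing one finely graded instrument with one binary instrument already permits an arbitrarily large gain. By (iii) and (iv), binary factorial designs come within a factor of eight of the most extreme bounded design of the same size.

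## 5. Discussion

In a bounded design, any gain requires a reduced form that falls somewhere. If $y$ is increasing, then $\ell=\Delta y\le u_s$ on every edge. Every path from $\underline z$ to $\bar z$ therefore has length at most $y(\bar z)-y(\underline z)$, with equality for directed paths. All three bounds then equal JL's $\theta_L$, computed from the two extreme arms. This condition can be checked before any exposure data are collected.

For a binary instrument, Lemma 1 gives $L_s=\max(\theta_L,0)$ with no restriction on backlash. This conflicts with Theorem 3(i) in the version of JL dated November 30, 2022, and the following population shows that the interval stated there is incorrect. Let half of the people be always exposed and belong to group $\mathsf b$. Let the rest be compliers, divided equally between $\mathsf p$ and $\mathsf n$. That theorem gives $[0,1/4]$, whereas $\theta=1/2$ and $\theta_L=1/4$. The example has no bearing on JL's results without backlash.

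Finally, $\kappa$ is a worst case over populations, and it concerns only the lower endpoint. Even when $\kappa=1$, exposure data may be valuable for the upper endpoint or for the persuasion rate of compliers.

## 6. Examples

### 6.1. A Subsidy and a Reminder

Let $z_1\in\{0,1,2\}$ be a subsidy and $z_2\in\{0,1\}$ a reminder. Divide the population into quarters. Two quarters are persuadable: one is exposed in every arm except $(0,0)$, and the other only in $(2,1)$. Two belong to the backlash group: one is exposed when $z_1\ge1$, and the other when $z_1=2$. The resulting pairs $(y,e)$ are:

| | $z_1=0$ | $z_1=1$ | $z_1=2$ |
|---|---|---|---|
| $z_2=1$ | $(3/4,\ 1/4)$ | $(1/2,\ 1/2)$ | $(1/2,\ 1)$ |
| $z_2=0$ | $(1/2,\ 0)$ | $(1/2,\ 1/2)$ | $(1/4,\ 3/4)$ |

The reminder raises $y$ by $1/4$ at $z_1=0$ and again at $z_1=2$. No directed path contains both increases, so $L_3=1/2$. Indeed, the same $y$ arises when the four groups have equal shares, group $\mathsf p$ is exposed when $z_2=1$, and group $\mathsf b$ is exposed when $z_1+z_2\ge2$.

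The exposure rates show that $(1,0)$ and $(1,1)$ have the same audience. The audiences are therefore nested along
$$(0,0),\ (0,1),\ (1,1),\ (1,0),\ (2,0),\ (2,1).$$
The two increases must come from different people, and $\theta=1$ is point identified.

### 6.2. Two Experimental Designs

JL's two main applications fall into different classes once all experimental arms are retained. Chen and Yang (2019) cross internet access with encouragement. Under Assumptions A and B with the coordinatewise order, Theorem 1(i) applies, and exposure data cannot raise the lower bound.

Gerber, Karlan, and Bergan (2009) compare a control arm with offers of two newspapers. If exposure means reading a newspaper and the two offers are not ordered, there is no greatest arm, and Theorem 1(iii) applies. These statements describe the designs and do not use the data from either study.

## 7. Conclusions

Under monotone exposure and exogenous assignment, JL's invariance survives backlash exactly in bounded designs with series-parallel diagrams. In other bounded designs, the largest gain from exposure data is determined within a factor of two by the tallest staircase. We have not closed that factor of two in general, or the factor of eight for binary factorial designs. Inference on the bounds is also left open.

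## Appendix A. Proofs

In a bounded design, call $h:\mathcal Z\to[0,\infty)$ a *profile* if it is increasing and $h(\underline z)=0$. Every profile can be realized by a set of people of mass $h(\bar z)$. Give them $U_i$ uniform on $(0,h(\bar z)]$ and set $T_i(z)=\mathbb 1\{U_i\le h(z)\}$. The exposed mass in arm $z$ is then $h(z)$. In all constructions, $Z_i$ is drawn independently of everything else.

We also use the following fact. A level set of an increasing function is connected if it has a greatest element, because a directed path from any member to that element stays in the level set.

### A.1. Proof of Lemma 1

For each group $g$, let $f_g(z)$ be the probability of belonging to $g$ and having $T_i(\underline z)=0$ and $T_i(z)=1$. These are profiles. Assumption B gives $q_{vt}(z)=\mathbb P\{Y_i(t)=v,\,T_i(z)=t\}$, so
$$\begin{aligned}
\Delta q_{11}&=\Delta f_{\mathsf p}+\Delta f_{\mathsf a},&\qquad -\Delta q_{00}&=\Delta f_{\mathsf p}+\Delta f_{\mathsf n},\\
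\Delta q_{01}&=\Delta f_{\mathsf b}+\Delta f_{\mathsf n},&\qquad -\Delta q_{10}&=\Delta f_{\mathsf b}+\Delta f_{\mathsf a}.
\end{aligned}\tag{A1}$$
Hence $\Delta y=\Delta f_{\mathsf p}-\Delta f_{\mathsf b}$, $\Delta e=\sum_g\Delta f_g$, and
$$u_1=\Delta f_{\mathsf p}+\min(\Delta f_{\mathsf a},\Delta f_{\mathsf n}),\qquad u_2=\Delta f_{\mathsf p}+\tfrac12(\Delta f_{\mathsf a}+\Delta f_{\mathsf n}).\tag{A2}$$
In particular, $0\le\ell\le\Delta f_{\mathsf p}\le u_s$.

Extend the definition of length to walks, which may repeat arms. A walk from $x$ to $z$ has length at most $f_{\mathsf p}(z)-f_{\mathsf p}(x)$, so closed walks have nonpositive length. The greatest length $F_s(z)$ of a walk from $\underline z$ to $z$ is therefore attained by a path. Together with the observation that any walk can be extended by one edge, this gives
$$F_s(\underline z)=0,\qquad F_s(\bar z)=\lambda_s,\qquad F_s\le f_{\mathsf p},\qquad \ell\le\Delta F_s\le u_s.\tag{A3}$$

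*Validity.* We have $\pi_{\mathsf p}\ge f_{\mathsf p}(\bar z)\ge\lambda_s$. Both group $\mathsf n$ and the people counted in $f_{\mathsf p}(\bar z)$ have outcome zero in arm $\underline z$. Hence $\pi_{\mathsf n}\le1-y(\underline z)-\lambda_s$. Since $\theta$ increases in $\pi_{\mathsf p}$ and decreases in $\pi_{\mathsf n}$, we obtain $\theta\ge\lambda_s/\{1-y(\underline z)\}$.

*Attainment.* Let $d:=f_{\mathsf p}-F_s\ge0$, and set
$$\tilde f_{\mathsf p}:=f_{\mathsf p}-d,\qquad \tilde f_{\mathsf b}:=f_{\mathsf b}-d.$$
Their increments are $\Delta F_s$ and $\Delta F_s-\Delta y$, so both are profiles. For $g\in\{\mathsf a,\mathsf n\}$, choose a profile with $\tilde f_g(\bar z)=f_g(\bar z)+d(\bar z)$ as follows.

- If $s=1$, take $\tilde f_g=f_g+d$. It is increasing by (A2) and (A3).
- If $s=2$, the function $H:=f_{\mathsf a}+f_{\mathsf n}+2d$ is increasing by (A2) and (A3). Take $\tilde f_{\mathsf a}=\alpha H$ and $\tilde f_{\mathsf n}=(1-\alpha)H$, with $\alpha\in[0,1]$ chosen to give the required values at $\bar z$.
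- If $s=3$, take $\tilde f_g(z)=\{f_g(\bar z)+d(\bar z)\}\mathbb 1\{z=\bar z\}$.

Replace the people with $T_i(\underline z)<T_i(\bar z)$ by four groups that realize these profiles. Their total mass is unchanged, as is their mass with $Y_i(0)=0$. Everyone else has constant exposure. Keep that exposure, and set both potential outcomes equal to the observed outcome.

The new population has the same $q(\underline z)$. By (A1), the functions observed in scenario $s$ also have the same increments, so the data agree. Now $\pi_{\mathsf p}=\lambda_s$. Everyone's outcome in arm $\underline z$ equals $Y_i(0)$, so $\mathbb P\{Y_i(0)=0\}=1-y(\underline z)$. The bound is attained. ∎

### A.2. From a Staircase to a Population

**Lemma A1.** *If a bounded design has a staircase of height $K$, then some population has $L_1=L_2=1$ and $L_3=1/K$.*

*Proof.* By (a) and (b), no two risers share an endpoint. Contract each riser to a point. We claim that the resulting graph has no directed cycle.

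A cycle must meet a contracted riser. If it meets only riser $j$, it gives a second directed path from $x_j$ to $w_j$. This is impossible because no arm lies strictly between them. If it meets risers $j_1,\dots,j_r$ in cyclic order, with $r\ge2$, then $x_{j_t}\preceq w_{j_{t+1}}$ for every $t$ modulo $r$. By (b), each $j_t$ is listed before $j_{t+1}$, which is also impossible.

A topological numbering of the contracted graph therefore gives a profile $\rho$ with $\Delta\rho=0$ on risers and $\Delta\rho\ge1$ on all other edges. Take a population consisting only of groups $\mathsf p$ and $\mathsf b$, with profiles $c\varphi$ and $cK\rho$. Here $c>0$ makes the total mass one. Then $1-y(\underline z)=cK$.

We have $\Delta y=c$ on risers and $\Delta y\le0$ elsewhere. By (a), a directed path contains at most one riser, so $\lambda_3=c$. By (A2), $u_2=c\Delta\varphi$, which vanishes inside level sets. Since the level sets are connected, some path from $\underline z$ to $\bar z$ climbs all $K$ risers and otherwise moves within them. Hence $\lambda_2\ge cK$. The result follows from Lemma 1. ∎

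### A.3. Proof of Theorem 2

*Part (i).* Lemma A1 gives $\kappa\ge\sigma$. For the upper bound, fix a population and write $F=F_1$. Call an edge *tight* if $\Delta F=\ell$. The signed increments of $F$ along a longest path sum to $\lambda_1$. By (A3), all forward edges of that path are tight.

Put $w_0=\underline z$. Consider sequences of tight edges $(x_1,w_1),\dots,(x_r,w_r)$ such that $x_{j+1}\preceq w_j$ for $0\le j<r$ and $w_r=\bar z$. The forward edges of a longest path form such a sequence. Choose one with $r$ minimal. Then
$$x_l\not\preceq w_j\quad(l\ge j+2),\qquad\qquad w_l\not\preceq w_j\quad(l>j).\tag{A4}$$
If the first statement failed, we could delete edges $j+1,\dots,l-1$. A failure of the second with $l<r$ would violate the first, because $x_{l+1}\preceq w_l$. A failure with $l=r$ would give $w_j=\bar z$ and let us stop at edge $j$.

Define $\psi(z):=\min\{j:z\preceq w_j\}$. This function is increasing, and (A4) gives $\psi(x_j)=j-1$ and $\psi(w_j)=j$. Level $j$ has greatest element $w_j$, so it is connected. Since $F$ is increasing,
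$$\lambda_1=\sum_{j=1}^r\{F(w_j)-F(w_{j-1})\}\le\sum_{j=1}^r\{F(w_j)-F(x_j)\}=\sum_{j=1}^r\ell(x_j,w_j).\tag{A5}$$

Say that edge $i$ precedes edge $j$ if $w_i\preceq x_j$. This is a strict partial order. Let $\omega$ be the size of its largest antichain. By Dilworth's (1950) theorem, the $r$ edges can be partitioned into $\omega$ chains. Each chain lies on a directed path from $\underline z$ to $\bar z$, so (A5) gives $\lambda_1\le\omega\lambda_3$.

Take an antichain of size $\omega$ and keep every second member in index order, starting with the first. This leaves indices $j_1<\dots<j_K$, where $K=\lceil\omega/2\rceil$ and consecutive indices differ by at least two. Set
$$\varphi(z):=\#\{t:j_t\le\psi(z)\}.$$
Each level of $\varphi$ is a union of consecutive levels of $\psi$, joined by edges of the sequence that were not kept. It is therefore connected. The retained edges satisfy (a) because they form an antichain. They satisfy (b), in index order, by (A4). Thus $\omega\le2K\le2\sigma$, and $\lambda_1\le2\sigma\lambda_3$.

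*Part (ii).* Start from the given population. Form a new one consisting only of groups $\mathsf p$ and $\mathsf b$, with profiles $cF_1$ and $c\{F_1-y+y(\underline z)\}$, where $c$ normalizes the mass. Using primes for the new population, we have $\ell'=c\ell$ and $u_2'=c\Delta F_1\le cu_1$. Hence
$$\lambda_3'=c\lambda_3,\qquad\lambda_2'\ge c\lambda_1=1-y'(\underline z).$$
This gives the triple $(1,1,1/r)$.

Next, give that population weight $\eta$. Give weight $1-\eta$ to group $\mathsf a$, with a fixed strictly increasing profile $h$ such that $h(\bar z)=1$. Group $\mathsf n$ remains empty. By (A2), $\ell$, $u_1$, and $1-y(\underline z)$ are all multiplied by $\eta$, so $L_1$ and $L_3$ do not change. On the other hand, $u_2\ge(1-\eta)\Delta h/2$. For small $\eta>0$, every path with a backward edge has negative length in scenario 2. Then $L_2=L_3$, which gives the second triple. ∎

### A.4. Proof of Theorem 1

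*Part (i).* Every path from source to sink in a series-parallel graph is directed. This follows by induction. In a parallel composition the path stays within one component. In a series composition it splits at the common vertex into a source-to-sink path in each component. Thus $\lambda_1=\lambda_2=\lambda_3$.

*Part (ii).* Finiteness follows from Theorem 2. By Lemma A1, it remains to find a staircase of height two. We consider two configurations of four distinct arms $x,x',w,w'$.

*Configuration 1: $x\prec w$, $x'\prec w$, and $x'\prec w'$, with no other comparisons among the four.* Let
$$\varphi(z):=\mathbb 1\{z\not\preceq x\}+\mathbb 1\{z\not\preceq w\}.$$
Its levels have greatest elements $x$, $w$, and $\bar z$, so they are connected. Let riser 1 be the first edge of a directed path from $x$ to $w$. Since $\varphi(x')=1$ and $\varphi(w')=2$, a directed path from $x'$ to $w'$ has an edge from level 1 to level 2. Let that edge be riser 2. Because $x\not\preceq w'$, we have $w_1\not\preceq x_2$ and $x_1\not\preceq w_2$. So (a) holds, and (b) holds with riser 2 listed first.

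*Configuration 2: $(x,w)$, $(x,w')$, $(x',w)$, and $(x',w')$ are all edges.* Then $x,x'$ are incomparable, and so are $w,w'$. Let
$$\varphi(z):=\mathbb 1\{z\not\preceq x\}+\mathbb 1\{z\not\preceq w\text{ and }z\not\preceq w'\}.$$
Levels 0 and 2 have greatest elements. Every member of level 1 is joined within that level to $w$ or $w'$, and these two are joined through $x'$. Take $(x,w)$ as riser 1 and any edge leaving $w'$ as riser 2. Incomparability of $w$ and $w'$ gives (a), and gives (b) with riser 1 listed first.

We now show that a bounded design with neither configuration has a series-parallel diagram. We use the following theorem of Valdes, Tarjan, and Lawler (1982). A finite partially ordered set with at least two elements and without Configuration 1 splits into nonempty parts $I_1,I_2$ such that either no element of $I_1$ is comparable to any element of $I_2$, or every element of $I_1$ is below every element of $I_2$.

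Proceed by induction on the number of arms, and let $I:=\mathcal Z\setminus\{\underline z,\bar z\}$. The claim is clear if $|I|\le1$. Otherwise, split $I$ as above.

In the first case, the diagram is the parallel composition of the diagrams of $I_1\cup\{\underline z,\bar z\}$ and $I_2\cup\{\underline z,\bar z\}$.

In the second case, every maximal element of $I_1$ has an edge to every minimal element of $I_2$. Since Configuration 2 is absent, $I_1$ has a greatest element or $I_2$ has a least element. Such an element $v$ is comparable to all arms. The diagram is then the series composition of the diagrams of $\{z:z\preceq v\}$ and $\{z:z\succeq v\}$.

In both cases the components are smaller bounded designs with neither configuration, which completes the induction.

*Part (iii).* An unbounded design has two maximal arms or two minimal arms. Call them $z$ and $z'$. In both cases, give groups $\mathsf p,\mathsf b,\mathsf n$ mass $1/3$ each.

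Suppose that $z,z'$ are maximal. Expose $\mathsf p$ and $\mathsf n$ only at $z$, and expose $\mathsf b$ exactly at $z$ and $z'$. Then $e(z)=1$, $y(z')=0$, and $y=1/3$ in every other arm. In any population with these data, a person who acts at $z$ but not at $z'$ is persuadable. Hence $\theta\ge\pi_{\mathsf p}\ge1/3$. The same $y$ arises with $\theta=0$ when $\mathsf b$ has mass $1/3$ and is exposed only at $z'$, and $\mathsf n$ has mass $2/3$.

Suppose that $z,z'$ are minimal. Expose $\mathsf p$ everywhere except at $z$, expose $\mathsf b$ everywhere except at $z$ and $z'$, and never expose $\mathsf n$. Then $e(z)=0$, $y(z')=2/3$, and $y=1/3$ in every other arm. In any population with these data, a person who acts at $z'$ but not at $z$ is persuadable. Again $L_2\ge1/3$. The same $y$ arises with $\theta=0$ when $\mathsf a,\mathsf b,\mathsf n$ have equal mass and $\mathsf b$ is exposed everywhere except at $z'$. ∎

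### A.5. Two Upper Bounds

A *lower set* is a set of arms that contains every arm below any of its members.

**Lemma A2.** *Consider a bounded design with $M$ arms.*

*(i) If at most $C$ edges leave any lower set, then $\kappa\le\lfloor(C+1)/2\rfloor$.*

*(ii) If $M\ge4$, then $\kappa\le\lfloor M/2\rfloor-1$.*

*Proof.* Fix a population and a longest path in scenario 1. Since $u_1\ge0$, $\lambda_1$ is at most the sum of $\ell$ over the forward edges of this path.

For (i), let $D_t:=\{z:F_3(z)\le t\}$ for $0\le t<\lambda_3$. This lower set contains $\underline z$ but not $\bar z$. If the path leaves it $n_t$ times, then it enters it $n_t-1$ times, and all these crossings use different edges. Hence $2n_t-1\le C$. Using $\ell\le\Delta F_3$,
$$\lambda_1\le\sum_{\text{forward edges}}\Delta F_3=\int_0^{\lambda_3}n_t\,dt\le\Bigl\lfloor\frac{C+1}{2}\Bigr\rfloor\lambda_3.$$

For (ii), let the path have $R$ maximal runs of forward edges. Each run contributes at most $\lambda_3$, so $\lambda_1\le R\lambda_3$. The runs have no arms in common, and each contains at least two arms. If $R\ge2$, the first run contains at least three, because a backward second step would return to $\underline z$. The same holds for the last run by symmetry. Thus $R=1$ or $2R+2\le M$. ∎

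### A.6. Proof of Theorem 3

Write $[m]:=\{0,\dots,m-1\}$.

*Part (i).* Take $m_1\le m_2$. Each of the $m_1+m_2$ rows and columns of $[m_1]\times[m_2]$ has at most one edge leaving a given lower set. The four outer lines form two directed paths, so together they have at most two such edges. Lemma A2(i), with $C=m_1+m_2-2$, gives the upper bound.

For the lower bound, write $m=m_1$ and define, for integers $t\ge0$,
$$\varphi(z_1,z_2):=\begin{cases}
z_2,& z_2\le m-1,\\
m-1+t+\mathbb 1\{z_1\ge1\},& z_2=m+2t,\\
m+t,& z_2=m+2t+1.
\end{cases}$$
This function is increasing. A level below $m-1$ is a full row. Level $m-1+t$ consists of those of the following pieces that lie in the grid: row $m-1+2t$, the arm $(0,m+2t)$, and, if $t\ge1$, the arms of row $m+2t-2$ with $z_1\ge1$. Every level is therefore connected.

Take as risers the vertical edges
$$(m-j,\,j-1)\to(m-j,\,j),\qquad 1\le j\le m-1,$$
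followed by the horizontal edges
$$(0,\,m+2t)\to(1,\,m+2t),\qquad m+2t\le m_2-1.$$
Their number is $m-1+\lceil(m_2-m)/2\rceil=\lfloor(m_1+m_2-1)/2\rfloor$.

If $i<j$, then $w_i$ has a larger first coordinate than $x_j$. If $i\ge j$, then $\varphi(w_i)>\varphi(x_j)$. This proves (a). For (b), list the vertical risers by increasing first coordinate and then the horizontal risers by increasing second coordinate. The tail of each riser exceeds the head of every earlier one in some coordinate. Lemma A1 now gives the lower bound.

*A product construction.* A *layering* of length $m$ is an increasing map onto $[m]$ that has connected level sets and an edge from each level to the next. Suppose that $\mathcal Z_1$ and $\mathcal Z_2$ are bounded and have layerings $\psi_1$ and $\psi_2$ of lengths $m,m'\ge2$. The map
$$\Psi=(\psi_1,\psi_2):\ \mathcal Z_1\times\mathcal Z_2\to[m]\times[m']$$
is increasing and has connected fibers. Every edge of the grid is the image of an edge. Hence preimages of connected sets are connected.

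It follows that a layering of the grid pulls back to a layering of the same length. A staircase also pulls back, once each riser is lifted to an edge. Conditions (a) and (b) persist because $\Psi(x)\not\preceq\Psi(w)$ implies $x\not\preceq w$. By part (i),
$$\kappa(\mathcal Z_1\times\mathcal Z_2)\ge\Bigl\lfloor\frac{m+m'-1}{2}\Bigr\rfloor.\tag{A6}$$

*Part (ii).* The grid $[m]\times[m']$ has a layering of length at least $mm'/2$. To obtain it, go through the rows in order. Give each arm in an even-numbered row its own level, from left to right, and give each odd-numbered row a single level.

By induction and the product construction, $[m_2]\times\dots\times[m_k]$ has a layering of length at least $2^{2-k}m_2\cdots m_k$. Applying (A6) with the remaining factor $[m_1]$ gives the lower bound.

For the upper bound, each line parallel to an axis has at most one edge leaving a lower set. There are at most $k\,m_2\cdots m_k$ such lines, so Lemma A2(i) applies.

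*Part (iii).* The upper bound is Lemma A2(ii). The lower bound is trivial for $k\le4$, so let $n:=k-1\ge4$. Felsner and Trotter (1995) construct subsets $C_1,\dots,C_h$ of an $n$-element set, with $h\ge2^{n-2}$, such that
$$C_j\not\subseteq C_{i-1}\cup C_i\qquad\text{for all }1<i<j\le h.$$

Identify $\{0,1\}^n$ with the family of all subsets. Put $W_i:=C_{i-1}\cup C_i$ for $2\le i<h$, and let $W_h$ be the whole set. Define
$$\psi(S):=\min\{i:S\subseteq W_i\}-2.$$
This function is increasing, and $\psi(C_j)=\psi(W_j)=j-2$ for $2\le j\le h$. Level $j-2$ has greatest element $W_j$, so it is connected. For $j\ge3$, a directed path from $C_{j-1}$ to $W_j$ contains an edge from level $j-3$ to level $j-2$. Thus $\psi$ is a layering of length $h-1$. Applying (A6) with the last binary instrument gives
$$\kappa\ge\lfloor h/2\rfloor\ge2^{k-4}.$$

For $k=3$, take the levels
$$\{000,010\},\quad\{100,110\},\quad\{001,011,101\},\quad\{111\}$$
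and the risers $010\to110$, $100\to101$, and $011\to111$. Condition (a) holds, and (b) holds when the risers are listed in the order $2,1,3$. Hence $\kappa\ge3$, which matches the upper bound.

*Part (iv).* The upper bound is Lemma A2(ii). For the lower bound, let $K:=\lfloor M/2\rfloor-1$. Between $\underline z$ and $\bar z$, place arms $x_1,\dots,x_K,w_1,\dots,w_K$ whose only mutual comparisons are $x_j\prec w_j$ and $x_{j+1}\prec w_j$. Take the levels
$$\{\underline z,x_1\},\ \{w_1,x_2\},\ \dots,\ \{w_{K-1},x_K\},\ \{w_K,\bar z\}.$$
If $M$ is odd, add one arm above all the $w_j$ and below $\bar z$, and put it in the last level. The edges $(x_j,w_j)$ satisfy (a), and they satisfy (b) in decreasing index order. Lemma A1 gives $\kappa\ge K$. ∎

## References

Bai, Y., A. M. Shaikh, and E. J. Vytlacil (2026): "Quantifying Identifying Power on a Common Domain," arXiv:2612.35819.

Balke, A., and J. Pearl (1997): "Bounds on Treatment Effects from Studies with Imperfect Compliance," *Journal of the American Statistical Association*, 92, 1171–1176.

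Chen, Y., and D. Y. Yang (2019): "The Impact of Media Censorship: 1984 or Brave New World?" *American Economic Review*, 109, 2294–2332.

DellaVigna, S., and E. Kaplan (2007): "The Fox News Effect: Media Bias and Voting," *Quarterly Journal of Economics*, 122, 1187–1234.

Dilworth, R. P. (1950): "A Decomposition Theorem for Partially Ordered Sets," *Annals of Mathematics*, 51, 161–166.

Duffin, R. J. (1965): "Topology of Series-Parallel Networks," *Journal of Mathematical Analysis and Applications*, 10, 303–318.

Felsner, S., and W. T. Trotter (1995): "Colorings of Diagrams of Interval Orders and α-Sequences of Sets," *Discrete Mathematics*, 144, 23–31.

Gerber, A. S., D. Karlan, and D. Bergan (2009): "Does the Media Matter? A Field Experiment Measuring the Effect of Newspapers on Voting Behavior and Political Opinions," *American Economic Journal: Applied Economics*, 1(2), 35–52.

Goff, L. (2024): "A Vector Monotonicity Assumption for Multiple Instruments," *Journal of Econometrics*, 241; arXiv:2009.00553.

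Jun, S. J., and S. Lee (2023): "Identifying the Effect of Persuasion," *Journal of Political Economy*, 131, 2032–2058; arXiv:1812.02276.

Kamat, V. (2019): "On the Identifying Content of Instrument Monotonicity," arXiv:1807.01661.

Milchtaich, I. (2006): "Network Topology and the Efficiency of Equilibrium," *Games and Economic Behavior*, 57, 321–346.

Mogstad, M., A. Torgovitsky, and C. R. Walters (2021): "The Causal Interpretation of Two-Stage Least Squares with Multiple Instrumental Variables," *American Economic Review*, 111, 3663–3698.

Roughgarden, T. (2006): "On the Severity of Braess's Paradox: Designing Networks for Selfish Users Is Hard," *Journal of Computer and System Sciences*, 72, 922–953.

Tian, J., and J. Pearl (2000): "Probabilities of Causation: Bounds and Identification," *Annals of Mathematics and Artificial Intelligence*, 28, 287–313.

Valdes, J., R. E. Tarjan, and E. L. Lawler (1982): "The Recognition of Series Parallel Digraphs," *SIAM Journal on Computing*, 11, 298–313.
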